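# Covariance Estimation in Stochastic Gradient Descent Through Hessian Symmetry: Sharp Dependence on Dimension and Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of estimating the limiting covariance of averaged stochastic gradient descent (SGD) from one trajectory, jointly in the number of steps $n$, the dimension $d$ and the number $q>2$ of bounded moments of the gradient norm. For step sizes $\eta i^{-\alpha}$, the mean squared error is of order
$$n^{\alpha-1}\log(1+\min\{d,n\})+n^{4/q-2}$$
in both operator and Frobenius norm, with constants free of $d$. An online, Hessian-free estimator attains this rate. The result improves the bound $n^{\alpha-1}\log n$ of Wei, Zhu, Lyu and Wu, proved for fixed dimension under eight moments. Symmetry of the Hessian is essential for the logarithmic dependence on $d$.

## 1 INTRODUCTION

Let $x^*$ minimize a strongly convex function $F(x)=\mathbb E f(x,\xi)$ on $\mathbb R^d$. Given i.i.d. samples $\xi_i$, SGD computes
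$$x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad \eta_i=\eta i^{-\alpha},\quad \alpha\in(1/2,1).$$
By the theorem of Polyak and Juditsky (1992), the average of the iterates is asymptotically normal at rate $\sqrt n$, with covariance
$$\Sigma=A^{-1}SA^{-1},\qquad A=\nabla^2F(x^*),\quad S=\mathbb E[\nabla f(x^*,\xi)\nabla f(x^*,\xi)^\top].$$
Standard errors require an estimate of $\Sigma$, preferably one computed in a single pass from the iterates alone.

Wei et al. (2026) give such an estimator with mean squared error (MSE) $O(n^{\alpha-1}\log n)$. They assume eight moments and a fixed dimension, and they leave the dependence on $d$ as an open problem. Ni and Huo (2026) show that the exponent of $n$ is optimal and remove the logarithm under sub-Gaussian noise. We ask what the dimension and the tails of the noise cost.

**Our contributions:** We bound the noise in Euclidean norm, as Wei et al. do, and prove that the minimax MSE is of order
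$$\mathcal R(n,d,q)=\frac{\log(1+\min\{d,n\})}{n^{1-\alpha}}+n^{4/q-2}.\tag{1}$$

- *Dimension.* The factor $\log n$, together with an unspecified function of $d$, is replaced by $\log(1+\min\{d,n\})$. The upper bound holds in Frobenius norm for every $d$, including $d\gg n$, and $S$ may be singular.
- *Moments.* Eight moments are replaced by any $q>2$. For fixed $d$, the rate $n^{\alpha-1}$ is attainable exactly when $q\ge4/(1+\alpha)$. Three moments always suffice.
- *Optimality.* Both terms of (1) are necessary, already in operator norm. For recursions with a nonsymmetric drift matrix, the logarithm must be replaced by at least $\min\{d,\log n\}$.

We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For the matrices $G$ and $\Gamma$ defined below, $G_t=G+tI$ and $\Gamma_t=\Gamma+tI$. For $Q\succ0$, let $\mathcal S_Q(Z)$ be the unique solution $X$ of
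$$XQ+QX=Z+Z^\top.$$
This solution is symmetric. Constants $C,c$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\alpha$, $\eta$ and the parameters in Assumptions 1–3. They never depend on $d$ or $n$.

Section 2 reviews earlier work, Section 3 defines the estimator, Section 4 states the guarantees, and Section 5 discusses limitations. All proofs are in the supplement.

## 2 BACKGROUND AND RELATED WORK

Existing estimators of $\Sigma$ fall into three groups.

The first group needs more than the trajectory. The online bootstrap (Fang et al., 2018) evaluates extra gradients, and the plug-in estimator (Chen et al., 2020) evaluates stochastic Hessians. Our lower bounds do not apply to these methods.

The second group sums products of nearby iterates. Batch means (Chen et al., 2020; Zhu et al., 2023) have mean error $O(n^{(\alpha-1)/4})$, and this rate extends to nonsmooth problems (Jiang et al., 2025) and to manifolds (Guan et al., 2026). The de-biased estimator of Wei et al. (2026) has MSE $O(n^{\alpha-1}\log n)$. They show that the logarithm is present for its oracle version even when $d=1$. In high dimension we use a step-size-weighted form of their estimator, including their two-block batching scheme, with a different analysis.

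The third group regresses gradients on iterates, an idea that goes back to Lai and Robbins (1981). Ni and Huo (2026) use it to estimate $\Sigma$ at rate $n^{(\alpha-1)/2}$ under sub-Gaussian noise and a Lipschitz Hessian. They also prove a two-point lower bound of this order, which Belomestny et al. (2026) adapt to $d=1$. Regression constrained to symmetric matrices has been used for optimization in the online gradient regression method (Duda, 2019; arXiv:2512.06969, Appendix B). In low dimension we use a ridge version of it. What is new here is its statistical analysis and the matching lower bound in $d$.

The proofs also use the self-normalization argument of Lai and Wei (1982), the median selection rule of Nemirovsky and Yudin (1983) (see Hsu and Sabato, 2016), and the testing methods of Le Cam and Assouad (see Tsybakov, 2009).

## 3 METHOD

### 3.1 Motivation for Symmetric Regression

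Let $\Gamma\succeq0$ solve $A\Gamma+\Gamma A=S$, and put $H=A^{-1}\Gamma$. Then
$$\Sigma=H+H^\top.$$
The matrix $\Gamma$ is the rescaled covariance of one iterate and is easy to estimate. The matrix $H$ can be estimated by summing autocovariances over $\log n$ mixing times, at the cost of a factor $\log n$ in variance.

Alternatively, one can estimate $A$ by regression, since the gradients $g_i=(x_{i-1}-x_i)/\eta_i$ are determined by the iterates. The difficulty is that the iterates hardly move in some directions, so the corresponding columns of $A$ are poorly determined. But $S_{kk}=2A_{kk}\Gamma_{kk}$ in an eigenbasis of $\Gamma$, so a direction with little movement also has little gradient noise. The corresponding *row* of $A$ is therefore measured with little noise, and the symmetry constraint passes this information to the column.

### 3.2 The Estimator

The construction uses the parameters $\mu,L,M,q$ of Section 4.2. Replace $q$ by $\min\{q,4\}$, which does not change the order of (1). Fix an odd integer $J$.

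For $N=2,4,8,\dots$, *stage $N$* consists of the iterations $2JN<i\le4JN$. Cut it into $2J$ pieces of length $N$, called alternately *gaps* and *windows*, starting with a gap. With $h=\eta_{4JN}$, all step sizes of the stage lie in $[h,2h]$. Set
$$\sigma=\tfrac1{13}\min\Big\{2\alpha-1,\frac{1-\alpha}2,1-\frac2q\Big\},\qquad \nu=N^{-\sigma},$$
$$\varepsilon^2=N^{\alpha-1}+N^{4/q-2},\qquad\lambda=\varepsilon^2\nu^2,\qquad w=\Big\lceil\frac{\log N}{\mu h}\Big\rceil.$$

Within a window, relabel the steps $1,\dots,N$, so that it starts from $x_0$. Let
$$T=\sum_{i=1}^N\eta_i,\qquad X_i=x_{i-1}-\frac1N\sum_{k=1}^Nx_{k-1}.$$
Split the window into consecutive blocks $I_1,I_2,\dots$ of length $w$, the last possibly shorter, and put $I_0=\emptyset$. For $i\in I_j$, define the batch $B_i=\{k\in I_{j-1}\cup I_j:k\le i\}$. Compute
$$G=\frac1T\sum_iX_iX_i^\top,\qquad P=\frac1T\sum_ig_iX_i^\top,\qquad \widehat H=\frac1T\sum_i\eta_iX_i\sum_{k\in B_i}X_k^\top.$$
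The symmetric ridge regression estimate of $A$ is
$$\widehat A=\mathcal S_{G_\lambda}(P+\lambda LI).$$
It minimizes $T^{-1}\sum_i|g_i-ZX_i|^2+\lambda\|Z-LI\|_F^2$ over symmetric $Z$. The window returns
$$\widetilde\Sigma=\begin{cases}\widehat H+\widehat H^\top,&d>N^\sigma,\\ \widehat A^{-1}G+G\widehat A^{-1},&d\le N^\sigma\text{ and }\widehat A\succeq\frac\mu2I,\\0,&\text{otherwise.}\end{cases}$$

Among the $J$ window estimates of a stage, select one whose median Frobenius distance to all $J$ estimates is smallest. Project it onto the ball $\{\|Z\|_F\le M^2/\mu^2\}$. The estimator $\widehat\Sigma_n$ is the result of the last stage completed by time $n$, or zero if there is none.

### 3.3 Practical Implementation

After expanding the centering, $G$, $P$ and $\widehat H$ are functions of a fixed number of running sums. The batch sum needs only the sums over the previous and current blocks. One eigendecomposition per window is required when $d\le N^\sigma$, and then $d^3\le N$. The method thus uses $O(d^2)$ memory and $O(d^2)$ amortized time per iteration. It does not need to know $n$ in advance.

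## 4 THEORETICAL GUARANTEE

### 4.1 Intuition Behind the Logarithm

To first order, a noise vector $e$ observed at position $x$ perturbs the symmetric regression by a multiple of $\mathcal S_\Gamma(ex^\top)$. This perturbation affects $A^{-1}\Gamma$ through its product with $H$. The next proposition bounds the resulting variance with no lower bound on $\Gamma$.

**Proposition 1.** *Let $\mu I\preceq A\preceq LI$, $S\succeq0$, $\theta>0$ and $\tau=\operatorname{tr}\Gamma$. If $e$ and $x$ are independent with second moment matrices $S$ and $\Gamma_\theta$, then*
$$\mathbb E\|\mathcal S_{\Gamma_\theta}(ex^\top)H\|_F^2\le\frac{4L}{\mu^2}\tau^2\log(1+d)+\frac4\mu\tau(\tau+d\theta).$$

The logarithm comes from interactions between eigenvalues of $\Gamma$ of very different sizes. Accordingly, our lower bound combines about $\log d$ geometrically decaying eigenvalues with many eigenvalues of size about $1/d$.

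### 4.2 General Convergence Analysis

Fix $0<\mu<L$, $q>2$ and $M,K,R_0>0$.

**Assumption 1.** $F$ is continuously differentiable and $\mu$-strongly convex, and $\mathbb E\nabla f(x,\xi)=\nabla F(x)$. The initial point is deterministic with $|x_0-x^*|\le R_0$.

**Assumption 2.** $\mathbb E|\nabla f(x^*,\xi)|^q\le M^q$, and $\mathbb E|\nabla f(x,\xi)-\nabla f(y,\xi)|^2\le L^2|x-y|^2$ for all $x,y$.

**Assumption 3.** $A=\nabla^2F(x^*)$ exists, and $|\nabla F(x)-A(x-x^*)|\le K|x-x^*|^2$ for all $x$.

Wei et al. (2026) require both parts of Assumption 2 with exponent at least eight. Their statement asks only that $A$ exist, but their proof uses the remainder bound of Assumption 3 in the lemma on the difference sequence. A Lipschitz Hessian implies this bound.

Let $\mathcal P_d$ be the class of problems on $\mathbb R^d$ satisfying Assumptions 1–3.

**Theorem 2.** *There is an odd $J$, depending only on $\alpha$ and $q$, such that for all $n,d\ge1$,*
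$$\sup_{\mathcal P_d}\mathbb E\|\widehat\Sigma_n-\Sigma\|_F^2\lesssim\frac{\log(1+\min\{d,n\})}{n^{1-\alpha}}+n^{4/q-2}.$$

**Theorem 3.** *There is $n_0$, independent of $d$, such that for all $n\ge n_0$ and $d\ge1$, every estimator $\check\Sigma$ based on $x_0,\dots,x_n$ and the step sizes satisfies*
$$\sup_{\mathcal P_d}\mathbb E\|\check\Sigma-\Sigma\|^2\gtrsim\frac{\log(1+\min\{d,n\})}{n^{1-\alpha}}+n^{4/q-2}.$$
*The first term is already necessary for quadratic objectives with additive Gaussian noise.*

**Remark 1.** Since $\|\cdot\|\le\|\cdot\|_F$, the two theorems determine the minimax rate in both norms. For $q\ge4/(1+\alpha)$, the rate $n^{\alpha-1}\log n$ can be improved exactly when $d=n^{o(1)}$. For smaller $q$ it cannot be attained, even when $d=1$.

Theorem 2 has no analogue for general stochastic approximation, so an analysis of regression that ignores symmetry cannot yield it.

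**Proposition 4.** *Consider the recursions $x_i=x_{i-1}-\eta_i(Ax_{i-1}+\xi_i)$, $x_0=0$, where $A+A^\top\succeq2\mu I$, $\|A\|\le L$, $\xi_i\sim N(0,S)$ and $\mathbb E|\xi_i|^q\le M^q$. For $n\ge n_0$, the minimax operator-norm MSE for estimating $A^{-1}SA^{-\top}$ is at least $c\min\{d,\log n\}\,n^{\alpha-1}$.*

## 5 DISCUSSION

Theorems 2 and 3 settle the dependence on dimension and moments when the total noise level $M$ is bounded. If every coordinate carries unit noise, then $M$ itself grows with $d$, and so do our constants.

The estimator needs valid bounds $\mu,L,M,q$. We have not optimized $\sigma$, $J$ or the constants, and we report no numerical experiments. Adaptation to the unknown parameters and the sharp dependence on $L/\mu$ are natural next questions.

# Supplementary Materials

Section A fixes notation and outlines the argument. Section B contains general lemmas and proves Proposition 1. Section C proves Theorem 2, and Section D proves the lower bounds.

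## A PROOF SKETCH OF THE MAIN THEOREM

In Sections A–C we take $q\le4$. The assumptions give $\mu I\preceq A\preceq LI$, $\operatorname{tr}\Gamma\le M^2/(2\mu)$ and $\|\Sigma\|_F\le M^2/\mu^2$.

Let $\delta_i=x_i-x^*$, and let $\mathbb E_i$ denote expectation given the history up to time $i$. Put $r(y)=\nabla F(x^*+y)-Ay$ and write
$$g_i=A\delta_{i-1}+r_i+e_i,\qquad r_i=r(\delta_{i-1}),\qquad e_i=e_i^*+v_i,\qquad e_i^*=\nabla f(x^*,\xi_i).$$
The $e_i^*$ are i.i.d. and centered. The $v_i$ are martingale differences with $\mathbb E_{i-1}|v_i|^2\le L^2|\delta_{i-1}|^2$. Expanding the square gives
$$\mathbb E_{i-1}|\delta_i|^2\le(1-2\mu\eta_i+2L^2\eta_i^2)|\delta_{i-1}|^2+2M^2\eta_i^2.\tag{2}$$
Since $\eta_{i-1}/\eta_i=1+o(\eta_i)$, induction yields $\mathbb E|\delta_i|^2\lesssim\eta_i$ along the whole run.

Until Section C.4 we work in one window, with local indices and $N$ larger than a constant. We assume that $\delta_0$ is independent of the samples in the window and that
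$$\mathbb E|\delta_0|^2\le(1+8M^2/\mu)h.\tag{3}$$
By (2), $\mathbb E|\delta_i|^2\lesssim h$ throughout the window. Put $\ell=\log N$ and $\theta=\nu^6$. We repeatedly use
$$T\asymp Nh\asymp N^{1-\alpha},\qquad hw\asymp\ell,\qquad \sqrt h\lesssim T^{-1/2}\lesssim\varepsilon\lesssim\nu^{13},\qquad N^{1-2\alpha}\le\nu^{13}.$$

For a random $X\ge0$ and deterministic $a>0$, write $X\prec a$ if
$$\mathbb P(X>ta)\le C(t^{-\beta}+N^{-\beta})\qquad\text{for all }t\ge1.$$
Here $C$ may depend on $J$, but $\beta>0$ depends only on $\alpha$ and $q$. The relation follows from $\mathbb EX\lesssim a$, and it is preserved by a fixed number of sums, products and positive powers. Call an event *likely* if its complement has probability at most $CN^{-\beta}$. To prove $X\prec a$, we may restrict to a likely event.

The main step is the following bound for one window.

**Proposition 5.** *Under (3), $\|\widetilde\Sigma-\Sigma\|_F\prec\varepsilon+\sqrt{\log(1+\min\{d,N\})/T}$.*

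Two summations by parts relate $G$ to $\Gamma$ and $\widehat H$ to $G$, which handles $d>N^\sigma$. For $d\le N^\sigma$, we show that the term in Proposition 1 is the only one that can exceed the order $\varepsilon$. Finally, the selection rule turns the weak tail bound into an MSE bound.

## B TECHNICAL SUPPLEMENT

**Lemma 6.** *Let $u_1,\dots,u_N$ be martingale differences in a Euclidean space.*

*(a) If the predictable variation $\sum_i\mathbb E_{i-1}|u_i|^2$ is $\prec a^2$, then $|\sum_iu_i|\prec a$.*

*(b) Suppose $\mathbb E_{i-1}|u_i|^2\le s^2$. Let $z_i\in\mathbb R^p$ be predictable with $|z_i|^2\le2$, and let $V_i=aI+\sum_{k\le i}z_kz_k^\top$ with $a>0$. Then*
$$\mathbb E\Big\|\sum_iu_iz_i^\top V_N^{-1/2}\Big\|_F^2\le s^2p\log(1+2N/a).$$

*Proof.* (a) Stop just before the predictable variation exceeds $ta^2$. By Chebyshev's inequality, the stopped sum exceeds $ta$ in norm with probability at most $1/t$.

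(b) Let $M_i=\sum_{k\le i}u_kz_k^\top$. Since $V_i$ is predictable and increasing,
$$\mathbb E_{i-1}\operatorname{tr}(M_iV_i^{-1}M_i^\top)\le\operatorname{tr}(M_{i-1}V_{i-1}^{-1}M_{i-1}^\top)+s^2z_i^\top V_i^{-1}z_i.$$
Also $z_i^\top V_i^{-1}z_i=1-\det V_{i-1}/\det V_i\le\log(\det V_i/\det V_{i-1})$. Sum over $i$. ∎

**Lemma 7.** *For $Q\succ0$,*
$$\|\mathcal S_Q(Z)\|_F\le\frac{\|Z\|_F}{\lambda_{\min}(Q)},\qquad\|\mathcal S_Q(Z)Q^{1/2}\|_F\le\|ZQ^{-1/2}\|_F.$$
*If $Z\succeq0$, then $\mathcal S_Q(Z)\succeq0$.*

*Proof.* For $X=\mathcal S_Q(Z)$, the defining equation gives $\|XQ^{1/2}\|_F^2=\operatorname{tr}(XZ)$. Both inequalities follow by Cauchy–Schwarz. The last claim follows from $X=\int_0^\infty e^{-tQ}(Z+Z^\top)e^{-tQ}\,dt$. ∎

We also use the following form of $\|UV\|_F\le\|U\|_F\|V\|$, valid for any vectors $a_i,b_i$:
$$\Big\|\sum_ia_ib_i^\top\Big\|_F^2\le\sum_i|a_i|^2\cdot\Big\|\sum_ib_ib_i^\top\Big\|\le\sum_i|a_i|^2\sum_i|b_i|^2.\tag{4}$$

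### B.1 Proof of Proposition 1

Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_k$. For $t>0$, put $Q=\Gamma_t^{-1}$. Since $S=A\Gamma_t+\Gamma_tA-2tA$,
$$QSQ+2tQAQ=QA+AQ.$$
Multiply by $H^\top$ on the left and $H$ on the right, take traces, and use $AH=\Gamma$. This gives
$$\|S^{1/2}\Gamma_t^{-1}H\|_F^2+2t\mu\|\Gamma_t^{-1}H\|_F^2\le2\operatorname{tr}(A^{-1}\Gamma_t^{-1}\Gamma^2)\le\frac2\mu\sum_k\frac{\gamma_k^2}{\gamma_k+t}.\tag{5}$$
Because $\Gamma_t^{-1}=\int_t^\infty\Gamma_s^{-2}\,ds$, the bound on the second term of (5) implies
$$\operatorname{tr}(H^\top\Gamma_t^{-1}H)\le\frac1{\mu^2}\sum_k\int_t^\infty\frac{\gamma_k^2\,ds}{s(\gamma_k+s)}=\frac1{\mu^2}\sum_k\gamma_k\log\Big(1+\frac{\gamma_k}t\Big).\tag{6}$$

Row $j$ of $\mathcal S_{\Gamma_\theta}(ex^\top)H$ is $(e_jx+x_je)^\top\Gamma_{t_j}^{-1}H$, where $t_j=\gamma_j+2\theta$. As $\Gamma_\theta\preceq\Gamma_{t_j}$, its expected squared norm is at most
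$$2S_{jj}\operatorname{tr}(H^\top\Gamma_{t_j}^{-1}H)+2(\gamma_j+\theta)\|S^{1/2}\Gamma_{t_j}^{-1}H\|_F^2.$$
By (5), the second terms sum to at most $4\tau(\tau+d\theta)/\mu$. By (6) and $S_{jj}\le2L\gamma_j$, the first terms sum to at most
$$\frac{4L}{\mu^2}\sum_{j:\gamma_j>0}\sum_k\gamma_j\gamma_k\log\Big(1+\frac{\gamma_k}{\gamma_j}\Big).$$
This vanishes if $\tau=0$. Otherwise, under the probability weights $\gamma_j\gamma_k/\tau^2$, the mean of $\gamma_k/\gamma_j$ is at most $d\sum_k\gamma_k^2/\tau^2\le d$. Jensen's inequality finishes the proof. ∎

## C PROOF OF THEOREM 2

### C.1 Bounds on the Trajectory

Define
$$\rho^2=\frac1T\sum_i|r_i|^2,\qquad\bar\delta=\frac1N\sum_i\delta_{i-1},\qquad Y_i=\eta_i\sum_{k\in B_i}\delta_{k-1},\qquad Z_j=\sum_{k\in I_j}\delta_{k-1}.$$
Note that $Y_i$ is predictable.

**Lemma 8.** *We have $\max_i|\delta_i|^2\prec\nu^{13}$ and $\rho\prec\varepsilon\nu^6$. In particular, $\max_i\mathbb E_{i-1}|e_i|^2\prec1$.*

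*Proof.* By (2), $|\delta_i|^2+2M^2\sum_{i<k\le N}\eta_k^2$ is a nonnegative supermartingale. Its initial mean is $O(N^{1-2\alpha})$, so the maximal inequality gives the first claim.

For the second, let $U_0=\delta_0$ and $U_i=(I-\eta_iA)U_{i-1}-\eta_ie_i^*$, and put $b=Nh^2+h^3N^{4/q}$. Split $e_i^*=e_i'+e_i''$, where $e_i'$ is the centered version of $e_i^*\mathbf 1\{|e_i^*|\le N^{1/q}\}$. Then
$$\mathbb E|e_i'|^2\lesssim1,\qquad\mathbb E|e_i'|^4\lesssim N^{4/q-1},\qquad\mathbb E|e_i''|\lesssim N^{1/q-1}.$$
Write $U=U^0+U'+U''$ for the responses to $\delta_0$, $e'$ and $e''$, and let $|U|_4=(\sum_i|U_i|^4)^{1/4}$. Since $\|I-\eta_iA\|\le1-\mu h$, the triangle inequality for $|\cdot|_4$ gives
$$|U^0|_4\lesssim h^{-1/4}|\delta_0|,\qquad|U''|_4\lesssim h^{3/4}\sum_i|e_i''|.$$
Both have mean $O(b^{1/4})$. Independent centered vectors satisfy
$$\mathbb E\Big|\sum_k\zeta_k\Big|^4\le3\Big(\sum_k\mathbb E|\zeta_k|^2\Big)^2+\sum_k\mathbb E|\zeta_k|^4,$$
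so $\mathbb E|U_i'|^4\lesssim h^2+h^3N^{4/q-1}$. Hence $\sum_i|U_i|^4\prec b$.

The difference $V_i=\delta_i-U_i$ satisfies $V_0=0$ and
$$V_i=V_{i-1}-\eta_i\big[\nabla F(x^*+\delta_{i-1})-\nabla F(x^*+U_{i-1})+r(U_{i-1})+v_i\big].$$
Strong convexity, the Lipschitz bound and $K|V||U|^2\le\frac\mu4|V|^2+\frac{K^2}\mu|U|^4$ give
$$\mathbb E_{i-1}|V_i|^2\le(1-\mu h)|V_{i-1}|^2+Ch|U_{i-1}|^4+Ch^2|\delta_{i-1}|^2.$$
For $t\ge1$, let $\chi_i=\mathbf 1\{\sum_{k<i}|U_k|^4\le tb\}$. These indicators are predictable and nonincreasing, so $\sum_i\chi_i(|V_{i-1}|^2-|V_i|^2)\le0$. Multiplying the last display by $\chi_i$ and summing gives $\mathbb E\sum_i\chi_i|V_{i-1}|^2\lesssim tb$. Therefore
$$\mathbb P\Big(\sum_i|V_{i-1}|^2>t^2b\Big)\le C/t+\mathbb P(\chi_N=0),$$
and so $\sum_i|V_{i-1}|^2\prec b$.

Finally, $r$ is $2L$-Lipschitz, so $|r_i|\le2L|V_{i-1}|+K|U_{i-1}|^2$. Thus $\rho^2\prec b/T\asymp N^{1-2\alpha}\varepsilon^2$. ∎

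**Lemma 9.** *For deterministic $|c_k|\le1$,*
$$\Big|\sum_{k=1}^Nc_k\delta_{k-1}\Big|\prec\sqrt N,\qquad\frac1T\sum_i|Y_i|^2\prec\ell,\qquad\sum_j|Z_j|^2\prec N.$$

*Proof.* Unroll $\delta_i=(I-\eta_iA)\delta_{i-1}-\eta_i(e_i+r_i)$. For an interval $\mathcal I$ starting at $a$,
$$\sum_{k\in\mathcal I}c_k\delta_{k-1}=\Phi\delta_{a-1}-\sum_{i\in\mathcal I}\Phi_i(e_i+r_i),$$
with deterministic matrices satisfying $\|\Phi\|\le1/(\mu h)$ and $\|\Phi_i\|\le2/\mu$. The norm of this sum is therefore at most
$$\zeta_{\mathcal I}+\frac2\mu\sum_{i\in\mathcal I}|r_i|,\qquad\text{where }\mathbb E\zeta_{\mathcal I}^2\lesssim h^{-1}+|\mathcal I|.$$
The first claim follows because $\mathbb E\sum_i|r_i|\lesssim Nh\lesssim\sqrt N$.

Each batch has at most $2w$ elements, and each index lies in at most $2w$ batches. By Cauchy–Schwarz,
$$\frac1T\sum_i|Y_i|^2\lesssim\frac{h^2}T\sum_i\zeta_{B_i}^2+\ell^2\rho^2,\qquad\sum_j|Z_j|^2\lesssim\sum_j\zeta_{I_j}^2+N\ell\rho^2.$$
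The first terms have means $O(\ell)$ and $O(N)$, respectively. Lemma 8 handles the second terms. ∎

### C.2 Two Summations by Parts

Define the uncentered matrices
$$G^\circ=\frac1T\sum_i\delta_{i-1}\delta_{i-1}^\top,\qquad W^\circ=\frac1T\sum_ie_i\delta_{i-1}^\top,\qquad H^\circ=\frac1T\sum_i\delta_{i-1}Y_i^\top,$$
and also
$$W=\frac1T\sum_ie_iX_i^\top,\qquad H'=\frac1T\sum_iX_iY_i^\top,\qquad W_Y=\frac1T\sum_ie_iY_i^\top.$$
Since $X_i=\delta_{i-1}-\bar\delta$,
$$G^\circ-G=\frac NT\bar\delta\bar\delta^\top,\qquad W^\circ-W=\frac1T\sum_ie_i\bar\delta^\top,$$
$$H^\circ-H'=\frac1T\bar\delta\sum_iY_i^\top,\qquad H'-\widehat H=\frac1T\sum_i\eta_i|B_i|X_i\bar\delta^\top.$$
Both $\sum_iY_i$ and $\sum_i\eta_i|B_i|X_i$ are combinations of the $\delta_{k-1}$ with deterministic coefficients of size $O(\ell)$. Lemma 9 and $\mathbb E|\sum_ie_i|^2\lesssim N$ thus give
$$\|G^\circ-G\|_F+\|W^\circ-W\|_F+\|H^\circ-H'\|_F+\|H'-\widehat H\|_F\prec\ell/T.\tag{7}$$
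Moreover, $\mathbb E\operatorname{tr}G^\circ\lesssim1$, so Lemmas 6(a), 8 and 9 give
$$\|W^\circ\|_F+\|W\|_F\prec T^{-1/2},\qquad\|W_Y\|_F\prec\sqrt{\ell/T}.\tag{8}$$

**Lemma 10.** $\|G^\circ-\Gamma\|_F+\|G-\Gamma\|_F\prec\varepsilon$.

*Proof.* Let $P^\circ=T^{-1}\sum_ig_i\delta_{i-1}^\top$. Expanding $\delta_i\delta_i^\top$ gives
$$P^\circ+P^{\circ\top}=\frac1T\sum_i\eta_ig_ig_i^\top-\frac1T\sum_i\frac{\delta_i\delta_i^\top-\delta_{i-1}\delta_{i-1}^\top}{\eta_i}.$$
The sequence $1/\eta_i$ is increasing and at most $1/h$. By summation by parts, the last term has expected Frobenius norm $O(1/T)$.

For the first term, Cauchy–Schwarz gives $\mathbb E\|g_ig_i^\top-e_i^*e_i^{*\top}\|_F\lesssim\sqrt h$. Split $T^{-1}\sum_i\eta_i(e_i^*e_i^{*\top}-S)$ into two centered sums according to whether $|e_i^*|\le N^{1/q}$. The weights are at most $2/N$. So the bounded part has second moment $O(N^{4/q-2})$, and the other part has first moment $O(N^{2/q-1})$. Hence $\|P^\circ+P^{\circ\top}-S\|_F\prec\varepsilon$.

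By (4), (8) and Lemma 8,
$$\|P^\circ-AG^\circ\|_F\le\|W^\circ\|_F+\rho\sqrt{\operatorname{tr}G^\circ}\prec\varepsilon.$$
Therefore $\|A(G^\circ-\Gamma)+(G^\circ-\Gamma)A\|_F\prec\varepsilon$. Lemma 7 with $Q=A$, together with (7), completes the proof. ∎

**Lemma 11.** $\|G-AH'-W_Y\|_F\prec\varepsilon$.

*Proof.* Let $m$ be the number of blocks and $b_j=\min\{jw,N\}$. An index $k\in I_j$ belongs to $B_i$ exactly when $k\le i\le b_{j+1}$. Since $\eta_ig_i=\delta_{i-1}-\delta_i$, telescoping gives
$$AH^\circ+W_Y+\frac1T\sum_ir_iY_i^\top=\frac1T\sum_ig_iY_i^\top=G^\circ-\frac1T\sum_{j=1}^m\delta_{b_{j+1}}Z_j^\top.$$
By (4), the term containing $r_i$ has norm $\prec\varepsilon\nu^6\sqrt\ell\lesssim\varepsilon$. In view of (7), it remains to show that $\|\sum_j\delta_{b_{j+1}}Z_j^\top\|_F\prec T\varepsilon$.

The two terms with $j\ge m-1$ have norm $|\delta_N||Z_j|\prec\sqrt{hN}\asymp\sqrt T$. For $j\le m-2$, the block $I_{j+1}$ has full length, and
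$$\delta_{b_{j+1}}=\Phi^{(j)}\delta_{b_j}-\sum_{i\in I_{j+1}}\Phi_i(e_i+r_i).$$
The matrices here are deterministic, with $\|\Phi^{(j)}\|\le(1-\mu h)^w\le1/N$ and $\sum_{i\in I_{j+1}}\|\Phi_i\|^2\lesssim h$. Multiply by $Z_j^\top$, sum over $j$, and apply Lemmas 8 and 9.

- The initial values contribute at most $N^{-1}\max_i|\delta_i|\,(m\sum_j|Z_j|^2)^{1/2}\prec1$.
- The $e_i$ terms form a martingale with predictable variation at most $Ch\max_i\mathbb E_{i-1}|e_i|^2\sum_j|Z_j|^2\prec T$. They contribute $\prec\sqrt T$.
- The $r_i$ terms contribute at most $C(h\sum_j|Z_j|^2)^{1/2}\sqrt T\rho\prec T\varepsilon$.

Since $\sqrt T\lesssim T\varepsilon$, the lemma follows. ∎

Lemmas 10 and 11, with (7) and (8), give
$$\|H'-H\|_F+\|\widehat H-H\|_F\prec\varepsilon+\sqrt{\ell/T}.\tag{9}$$
If $d>N^\sigma$, then $\ell\lesssim\log(1+\min\{d,N\})$. So (9) proves Proposition 5 in this case.

### C.3 The Symmetric Regression

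Now let $d\le N^\sigma=1/\nu$. For large $N$ we have $\lambda\le\theta\le1$. By Lemmas 8 and 10, the event
$$\Omega=\Big\{\max_i|\delta_i|\le\theta,\quad\|G-\Gamma\|\le\theta/2,\quad\|G^\circ-\Gamma\|\le\theta\Big\}$$
is likely. On $\Omega$ we have $G_\theta\succeq\Gamma_\theta/2$ and $G^\circ\preceq\Gamma_\theta$.

**Step 1: a self-normalized bound.** We have $\operatorname{tr}(\Gamma_\theta^{-1}S)=2\operatorname{tr}(A\Gamma\Gamma_\theta^{-1})\le2Ld$. Hence
$$\mathbb E_{i-1}|\Gamma_\theta^{-1/2}e_i|^2\le4Ld+2L^2\qquad\text{whenever }|\delta_{i-1}|\le\theta.\tag{10}$$
Let $\chi_i=\mathbf 1\{|\delta_{i-1}|\le\theta\}$. Apply Lemma 6(b) with
$$u_i=\chi_i\Gamma_\theta^{-1/2}e_i,\qquad z_i=\chi_i(\delta_{i-1}^\top,1)^\top,\qquad a=T\lambda.$$
On $\Omega$ we have $X_i=\Pi z_i$, where $\Pi=[\,I,-\bar\delta\,]$ satisfies $\Pi\Pi^\top\preceq2I$. Thus $\Pi V_N\Pi^\top\preceq2TG_\lambda$, that is, $\|V_N^{1/2}\Pi^\top G_\lambda^{-1/2}\|^2\le2T$. Since $\Gamma_\theta^{-1/2}W=T^{-1}\sum_iu_iz_i^\top\Pi^\top$ on $\Omega$, we obtain
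$$\|G_\theta^{-1/2}WG_\lambda^{-1/2}\|_F^2\prec d^2\ell/T.\tag{11}$$

**Step 2: expansion of $\widehat A$.** Let $R=T^{-1}\sum_ir_iX_i^\top$. Since $\sum_iX_i=0$, we have $P=AG+W+R$. Put
$$\Delta_0=\mathcal S_{\Gamma_\theta}(W),\qquad\Delta_1=\mathcal S_{G_\theta}(W),\qquad\Delta_2=\mathcal S_{G_\lambda}(W).$$
Then $\widehat A=A+\Delta_0+\Lambda+\Psi$, where
$$\Lambda=\lambda\,\mathcal S_{G_\lambda}(LI-A),\qquad\Psi=(\Delta_1-\Delta_0)+(\Delta_2-\Delta_1)+\mathcal S_{G_\lambda}(R).$$
Lemma 7 and (8) give
$$\|\Delta_0\|_F\prec\varepsilon/\theta\lesssim\nu^7,\qquad\Lambda\succeq0,\qquad\|\Lambda G_\lambda^{1/2}\|_F\le L\sqrt{d\lambda}\le L\varepsilon\nu^{1/2}.\tag{12}$$

We bound the three parts of $\Psi$ in turn. Subtracting the defining equations gives $\Delta_1-\Delta_0=\mathcal S_{G_\theta}(\Delta_0(\Gamma-G))$. By Lemma 7 and $G_\lambda\preceq G_\theta$,
$$\|(\Delta_1-\Delta_0)G_\lambda^{1/2}\|_F\le\theta^{-1/2}\|\Delta_0\|_F\|\Gamma-G\|\prec\varepsilon\nu^4.$$

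For the second part, use an eigenbasis of $G$, with eigenvalues $\hat\gamma_j$. Put $a_{jk}=\hat\gamma_j+\hat\gamma_k+2\lambda$ and $b_{jk}=\hat\gamma_j+\hat\gamma_k+2\theta$. Then
$$(\Delta_2-\Delta_1)_{jk}=\frac{2(\theta-\lambda)(W_{jk}+W_{kj})}{a_{jk}b_{jk}}.$$
A symmetric matrix $X$ satisfies $\|XG_\lambda^{1/2}\|_F^2=\frac12\sum_{j,k}a_{jk}X_{jk}^2$. Hence, by (11),
$$\|(\Delta_2-\Delta_1)G_\lambda^{1/2}\|_F^2\le8\theta^2\sum_{j,k}\frac{W_{jk}^2}{a_{jk}b_{jk}^2}\le4\theta\sum_{j,k}\frac{W_{jk}^2}{(\hat\gamma_j+\theta)(\hat\gamma_k+\lambda)}\prec\varepsilon^2\nu^4\ell.$$

For the third part, Lemma 7 and (4) give
$$\|\mathcal S_{G_\lambda}(R)G_\lambda^{1/2}\|_F\le\|RG_\lambda^{-1/2}\|_F\le\rho.$$
Altogether,
$$\|\Psi G_\lambda^{1/2}\|_F\prec\varepsilon\nu^{3/2},\qquad\|\Psi\|\le\lambda^{-1/2}\|\Psi G_\lambda^{1/2}\|_F\prec\nu^{1/2}.\tag{13}$$
By (12) and (13), the event $\widehat A\succeq\mu I/2$ is likely. We restrict to it from now on.

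**Step 3: the leading term.** Write $W=W^*+W^v+(W-W^\circ)$, where $W^*$ and $W^v$ are defined like $W^\circ$ with $e_i^*$ and $v_i$ in place of $e_i$.

On $\Omega$, the predictable variation of $W^v$ is at most $L^2\theta^2\operatorname{tr}G^\circ/T$. By Lemma 6(a), Lemma 7 and (7), the last two parts of $W$ contribute $\prec T^{-1/2}+\ell/(\theta T)\lesssim\varepsilon$ to $\|\Delta_0H\|_F$.

For the first part, define the deterministic matrix $Q\succeq0$ by $x^\top Qx=\mathbb E\|\mathcal S_{\Gamma_\theta}(e_1^*x^\top)H\|_F^2$. The martingale $\mathcal S_{\Gamma_\theta}(W^*)H$ has predictable variation $\operatorname{tr}(QG^\circ)/T$. On $\Omega$ this is at most $\operatorname{tr}(Q\Gamma_\theta)/T$. Proposition 1 and $d\theta\le1$ give $\operatorname{tr}(Q\Gamma_\theta)\lesssim\log(1+d)$. Therefore
$$\|\Delta_0H\|_F\prec\varepsilon_d,\qquad\text{where }\varepsilon_d=\varepsilon+\sqrt{\log(1+d)/T}.\tag{14}$$

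**Step 4: inversion.** Decompose
$$(\widehat A-A)H'=\Delta_0H+\Delta_0(H'-H)+(\Lambda+\Psi)H'.$$
By (9) and (12), the second term has norm $\prec\nu^7\varepsilon\sqrt\ell\lesssim\varepsilon$. By (4), (12), (13) and Lemma 9,
$$\|(\Lambda+\Psi)H'\|_F\le\|(\Lambda+\Psi)G^{1/2}\|_F\Big(\frac1T\sum_i|Y_i|^2\Big)^{1/2}\prec\varepsilon\sqrt{\nu\ell}\lesssim\varepsilon.$$
With (14), this gives $\|(\widehat A-A)H'\|_F\prec\varepsilon_d$.

Let $D=\widehat A^{-1}-A^{-1}$. It is symmetric, $\|D\|\le3/\mu$, and $DA=-\widehat A^{-1}(\widehat A-A)$. Multiplying the matrix in Lemma 11 by $D$ gives
$$\|DG-DW_Y\|_F\prec\varepsilon_d.\tag{15}$$

It remains to bound $DW_Y$. By (15), (8) and Lemma 10, $\|D\Gamma\|\prec\varepsilon\sqrt\ell\lesssim\theta$. Hence
$$\|D\Gamma_\theta^{1/2}\|^2=\|D\Gamma_\theta D\|\prec\theta.$$
By (10) and Lemmas 6(a) and 9, $\|\Gamma_\theta^{-1/2}W_Y\|_F^2\prec d\ell/T$. Multiplying these two bounds gives
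$$\|DW_Y\|_F\prec\sqrt{\theta d\ell/T}\lesssim\varepsilon.$$
Thus $\|DG\|_F\prec\varepsilon_d$. Since $\widehat A^{-1}G-H=DG+A^{-1}(G-\Gamma)$, Proposition 5 follows. ∎

### C.4 From Windows to Mean Squared Error

Return to global time. The last completed stage satisfies $4JN\le n<8JN$. The error is always at most $2M^2/\mu^2$, so we may assume that $N$ is large. Let $\bar\varepsilon$ be the bound in Proposition 5, so that $\bar\varepsilon^2\asymp\mathcal R(n,d,q)$.

Let $s_j$ be the starting time of the $j$-th gap, and let $E_j=\{|\delta_{s_j}|\le N\}$. Then $\mathbb P(E_j^c)\lesssim N^{-2}$. On $E_j$, inequality (2) gives
$$\mathbb E_{s_j}|\delta_{s_j+N}|^2\le(1-\mu h)^NN^2+8M^2h/\mu,$$
so (3) holds conditionally for window $j$. On $E_j$, given the history up to $s_j$, this window therefore has error above $t\bar\varepsilon$ with probability at most
$$p(t)=C(t^{-\beta}+N^{-\beta}).$$

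All earlier windows have ended by time $s_j$. By successive conditioning and a union bound, at least $(J+1)/2$ windows have error above $t\bar\varepsilon$ with probability at most
$$CN^{-2}+2^Jp(t)^{(J+1)/2}.$$
Since $\beta$ does not depend on $J$, we may choose $J$ with $\beta(J+1)/2\ge3$. The last bound is then $O(t^{-3}+N^{-2})$.

Outside this event, a majority of the window estimates lie within $t\bar\varepsilon$ of $\Sigma$. Each of them has median distance at most $2t\bar\varepsilon$, and hence so does the selected estimate. Two majorities intersect, so the selected estimate is within $3t\bar\varepsilon$ of $\Sigma$. The projection does not increase the error. Integrating the tail bound up to $2M^2/\mu^2$ gives
$$\mathbb E\|\widehat\Sigma_n-\Sigma\|_F^2\lesssim\bar\varepsilon^2+N^{-2}\lesssim\mathcal R(n,d,q).\qquad∎$$

## D PROOFS OF THE LOWER BOUNDS

In this section $n$ is large, $T=\sum_{i\le n}\eta_i\asymp n^{1-\alpha}$ and $a=(\mu+L)/2$. We use the recursions
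$$x_i=x_{i-1}-\eta_i(Ax_{i-1}+\xi_i),\qquad x_0=0.$$
Call $A$ *admissible* if $\|A-aI\|\le(L-\mu)/2$. For symmetric admissible $A$, the recursion is SGD for $f(x,\xi)=\frac12x^\top Ax+\xi^\top x$, which belongs to $\mathcal P_d$ when $\mathbb E|\xi|^q\le M^q$. A model of smaller dimension is embedded in $\mathbb R^d$ by adding noise-free coordinates of curvature $a$.

We use Le Cam's bound in the following form. If two trajectory laws are within $1/2$ in total variation and their targets are at distance $\Delta$, then every estimator has MSE at least $\Delta^2/16$ under one of them. By Pinsker's inequality, a Kullback–Leibler (KL) divergence of at most $1/2$ suffices.

### D.1 Gaussian Models

Let $\xi_i\sim N(0,S)$ with $\operatorname{tr}S\lesssim1$. Gaussian vectors satisfy $\mathbb E|\xi|^q\le C_q(\operatorname{tr}S)^{q/2}$, so multiplying the noise by a small constant enforces the moment condition. This only rescales the trajectory and the target by constants, and we omit it.

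For admissible $A$, let $V_i=\mathbb E_Ax_ix_i^\top$ and $\bar V_A=T^{-1}\sum_{i\le n}V_{i-1}$. Suppose the range of $A'-A$ lies in that of $S$, and let $S^+$ be the pseudoinverse. The chain rule gives
$$\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_{A'})=\frac T2\operatorname{tr}\big(S^+(A'-A)\bar V_A(A'-A)^\top\big).\tag{16}$$

If $A_0$ is symmetric and admissible and $A_0\Gamma+\Gamma A_0=S$, then
$$\|\bar V_A-\Gamma\|_F\lesssim\|A-A_0\|+\frac{\log n}T.\tag{17}$$
To see this, note that $\operatorname{tr}V_i\lesssim\eta_i$ by (2), whose proof does not use symmetry. Also,
$$\frac{V_i-V_{i-1}}{\eta_i}=-AV_{i-1}-V_{i-1}A^\top+\eta_i(S+AV_{i-1}A^\top).$$
Sum by parts, using $\sum_{i<n}(\eta_{i+1}^{-1}-\eta_i^{-1})\eta_i\lesssim\log n$ and $\sum_i\eta_i^2\lesssim1$. This gives $\|A\bar V_A+\bar V_AA^\top-S\|_F\lesssim\log n/T$. Since $\operatorname{tr}\bar V_A\lesssim1$, replacing $A$ by $A_0$ costs $O(\|A-A_0\|)$. Lemma 7 then gives (17).

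We next construct the basic block. Fix $\varrho\in(0,1/2)$ with $4a\varrho/(1-\varrho)\le(L-\mu)/4$. For $0\le j,k<m$, set
$$\bar\Gamma=\operatorname{diag}(\varrho^{2k}),\qquad s_k=\sqrt{2a}\,\varrho^k,\qquad\bar A_{jk}=\frac{s_js_k}{\varrho^{2j}+\varrho^{2k}}.$$
This is the classical Cauchy-matrix solution of $\bar A\bar\Gamma+\bar\Gamma\bar A=ss^\top$. Its diagonal entries equal $a$, and $0\le\bar A_{jk}\le2a\varrho^{|j-k|}$. Bounding row sums gives $\|\bar A-aI\|\le(L-\mu)/4$.

Put $u=\bar A^{-1}s$ and $v=\bar\Gamma^{-1}u$. From $uu^\top=\bar A^{-1}\bar\Gamma+\bar\Gamma\bar A^{-1}$ we get $u_k^2=2(\bar A^{-1})_{kk}\varrho^{2k}$. Consequently,
$$|u|\asymp1,\qquad v^\top u=v^\top\bar\Gamma v=2\operatorname{tr}\bar A^{-1}\asymp m,\qquad|v|^2\lesssim\varrho^{-2m}.\tag{18}$$

### D.2 Proof of Proposition 4

Take any $1\le m\le d$ with $\varrho^{-2m}\le T^{1/4}$. Let $S=ss^\top$, and compare $\bar A$ with
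$$A'=\bar A+t\,sv^\top,\qquad t=c_0(Tm)^{-1/2}.$$
The perturbation has norm $O(T^{-3/8})$, so $A'$ is admissible. By (16)–(18),
$$\mathrm{KL}(\mathbb P_{\bar A}\,\|\,\mathbb P_{A'})=\tfrac12Tt^2\,v^\top\bar V_{\bar A}v\lesssim c_0^2,$$
which is at most $1/2$ for small $c_0$.

Since $A'^{-1}s=u/(1+tv^\top u)$, the two targets are $uu^\top$ and $uu^\top/(1+tv^\top u)^2$. Their distance is of order $tm\asymp\sqrt{m/T}$, so the risk is at least $cm/T$. The largest allowed $m$ is of order $\min\{d,\log n\}$. ∎

### D.3 Proof of Theorem 3

**The moment term.** Take $A=a$ in one dimension. Compare $\xi=0$ with noise that equals $\pm M(4n)^{1/q}$ with probability $1/(8n)$ each and is zero otherwise. Both satisfy $\mathbb E|\xi|^q\le M^q$. The trajectory laws are within $1/4$ in total variation, and the targets differ by $a^{-2}M^2(4n)^{2/q-1}$. The risk is therefore at least $cn^{4/q-2}$.

**The dimension term.** For $m=1$, both matrices in Section D.2 are symmetric. That argument gives the bound $c/T$ on $\mathcal P_d$, which is the known bound of Ni and Huo (2026) and Belomestny et al. (2026). We may therefore assume that $d$ exceeds a large constant. Set
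$$p=\big\lfloor\min\{d/2,\,T^{1/4}\}\big\rfloor,\qquad m=\Big\lfloor\frac{\log p}{2\log(1/\varrho)}\Big\rfloor.$$
Then $1\le m\le p$, $m\asymp\log(1+\min\{d,n\})$ and $|v|^2\lesssim p$.

Work on $\mathbb R^m\oplus\mathbb R^p$, with $s,u,v$ in the first summand. Define
$$A_0=\bar A\oplus aI_p,\qquad S=ss^\top+\frac2pA_0.$$
Then $\operatorname{tr}S\lesssim1$ and $S^{-1}\preceq\frac p{2\mu}I$. The corresponding Lyapunov solution and target are
$$\Gamma=(\bar\Gamma\oplus0)+\frac1pI,\qquad\Sigma_0=uu^\top+\frac2pA_0^{-1}.$$
For $\omega\in\{-1,1\}^p$, regarded as a vector in the second summand, put
$$A_\omega=A_0+E_\omega,\qquad E_\omega=t(\omega v^\top+v\omega^\top),\qquad t=c_0(Tpm)^{-1/2}.$$
Since $\|E_\omega\|=t\sqrt p\,|v|\lesssim T^{-3/8}$, each $A_\omega$ is symmetric and admissible.

*Neighboring models are hard to distinguish.* By (17), $\|\bar V_{A_\omega}-\Gamma\|\le CT^{-3/8}\le1/p$. Suppose $\omega'$ differs from $\omega$ only in coordinate $j$, and let $f_j$ be the corresponding unit vector. Then $A_{\omega'}-A_\omega=\pm2t(f_jv^\top+vf_j^\top)$, with $f_j\perp v$. By (16) and (18),
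$$\mathrm{KL}(\mathbb P_{A_\omega}\,\|\,\mathbb P_{A_{\omega'}})\le\frac{Tpt^2}\mu\Big(v^\top\bar V_{A_\omega}v+|v|^2f_j^\top\bar V_{A_\omega}f_j\Big)\le\frac{c_0^2}{\mu m}\Big(v^\top\bar\Gamma v+\frac{4|v|^2}p\Big)\lesssim c_0^2.$$
Choose $c_0$ so that this is at most $1/2$. Under the uniform prior on $\omega$, every estimate of $\omega_j$ is then wrong with probability at least $1/4$.

*The targets are separated.* Expanding the inverses in $\Sigma_\omega=A_\omega^{-1}SA_\omega^{-1}$ gives
$$\Sigma_\omega=\Sigma_0-A_0^{-1}E_\omega\Sigma_0-\Sigma_0E_\omega A_0^{-1}+O(T^{-3/4})$$
in operator norm. Both $A_0$ and $\Sigma_0$ are block diagonal, and $E_\omega y=t(v^\top y)\omega$ for $y$ in the first summand. The second component of $\Sigma_\omega u$ is therefore $-t\kappa\omega+O(T^{-3/4})$ in Euclidean norm, where
$$\kappa=\frac1a\Big(|u|^2\,v^\top u+\frac4p\,v^\top\bar A^{-1}u\Big)\ge cm-Cp^{-1/2}\gtrsim m.$$

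Let $\hat y$ be the second component of $\check\Sigma u$, and estimate $\omega_j$ by the sign of $-\hat y_j$. Each wrong sign contributes at least $t^2\kappa^2$ to $|\hat y+t\kappa\omega|^2$. Hence
$$\max_\omega\mathbb E_\omega|\hat y+t\kappa\omega|^2\ge\frac{pt^2\kappa^2}4\gtrsim\frac mT.$$
On the other hand, $|\hat y+t\kappa\omega|\le|u|\,\|\check\Sigma-\Sigma_\omega\|+CT^{-3/4}$. For large $n$, it follows that
$$\max_\omega\mathbb E_\omega\|\check\Sigma-\Sigma_\omega\|^2\gtrsim\frac mT\asymp\frac{\log(1+\min\{d,n\})}{n^{1-\alpha}}.$$
The worst-case risk is at least the larger of the moment and dimension bounds, and hence at least half their sum. ∎
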